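# A Cube-Root Law for Power Spreading in Bandit-Based $\mathcal H_\infty$-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An experiment that searches for the peak gain of an unknown linear system can excite one frequency or spread its power over many. On a fixed grid with known noise, both options give the same asymptotic regret. We determine how far apart they can be over a finite horizon, when the system belongs to an arbitrary known class. If power spreading attains regret $R$ in $T$ experiments on $K$ frequencies, then single sinusoids attain regret $O(T^{1/3}(R\log K)^{2/3})$. Conversely, for every $R$ between order $\log T$ and $T$, there is a class with $K$ polynomial in $T$ on which spreading attains regret $R$ and single sinusoids incur $\Omega(T^{1/3}R^{2/3})$. Spreading can therefore reduce the regret from $T^{1/3}$ to $\log T$, or from $T^{2/3}$ to $\sqrt T$, and these exponents are optimal.

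## I. INTRODUCTION

A robust control design needs a bound on the $\mathcal H_\infty$ norm of the modelling error [1]. Since that error has no model, its norm has to be found by experiment [2], [3]. Müller, Valenzuela, Proutiere and Rojas [4] cast this task as a multi-armed bandit problem whose arms are frequencies. Their problem has an unusual feature: one experiment may divide its power among all arms, each of which is then observed with a variance inversely proportional to its share.

How much is this freedom worth? The asymptotic regret lower bound in [4] is the same with and without it. The authors nevertheless argued informally, with support from simulations, that spreading might do much better over a finite horizon. Later work on unstructured arms has found no gain in the order of the regret. Müller and Rojas [5] showed that spreading improves the constant in front of $\log T$ when the noise variances are unknown, but not when they are known. Chen and Li [6] showed that the minimax regret under this type of feedback remains of order $\sqrt{KT}$.

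Frequency responses usually come with prior information that couples the frequencies, which leads to a structured bandit [7]. The closest results allowing arbitrary structure come from query complexity, where reading a bit with bias $\epsilon$ at cost $\epsilon^2$ plays the role of spreading. Building on an example of Gavinsky, Lee, Santha and Sanyal [8], Ben-David and Blais [9] found a decision problem on $K$ bits for which weak readings save a factor of roughly $\sqrt{\log K}$. Pednekar and Podder [10] recently proved that the saving on a decision problem is never more than $O(\log K)$. One might thus expect spreading to be worth at most a logarithmic factor in regret as well.

The main contribution of this paper is to show that it can be worth a polynomial factor, and to find the exact exponent. On grids of polynomial size, minimax regrets $T^\alpha$ with spreading and $T^\beta$ without it can occur together if and only if
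$$\alpha\le\beta\le\frac{1+2\alpha}{3}.$$
The upper bound converts any spreading strategy into a single-frequency one, with a guarantee for all systems simultaneously. The lower bound uses a purpose-built class of filters, and it holds even if the single-frequency experiments are noiseless.

Section II states the problem, and Section III presents the results. Section IV describes the separating class and its algorithm. Section V concludes, and the proofs are given in the Appendices.

### A. Notation

The closed complex unit disc is $\mathbb D$, and $y_+:=\max\{y,0\}$. For real vectors, $\langle u,x\rangle:=\sum_iu_ix_i$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants whose values may change between statements.

## II. PROBLEM STATEMENT

### A. Problem set-up

We use the model of [4]. Let $G$ be a stable linear time-invariant system, and let $\mu_k:=G(e^{j\omega_k})$, where $\omega_k:=2\pi k/(2K+1)$, $k=1,\dots,K$, and $K\ge2$. Units are chosen so that $\mu\in\mathbb D^K$. By the inverse discrete Fourier transform, every such $\mu$ is the grid response of a real finite impulse response filter.

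At experiment $t$, a strategy chooses a probability vector $p^t$, the *power profile*, and observes
$$Y_k^t=\sqrt{p_k^t}\,\mu_k+E_k^t,\qquad k=1,\dots,K.\tag{1}$$
The real and imaginary parts of the $E_k^t$ are independent $\mathcal N(0,\sigma^2/2)$ variables, and $\sigma>0$ is known. Dividing (1) by $\sqrt{p_k^t}$ gives the outcomes used in [4]. We write $s:=\max\{1,\sigma^{-2}\}$.

Let $\Pi$ be the set of all adaptive, possibly randomized, strategies. The subset $\Pi_{\rm SF}$ consists of those that always put all their power on one frequency. We call such an experiment a *pull* of that frequency.

### B. Objective

Define the gaps $\Delta_k(\mu):=\max_l|\mu_l|^2-|\mu_k|^2\in[0,1]$. The maximum may be attained at several frequencies. As in [4], the regret is
$$\mathcal R^\pi(\mu,T):=\sum_{t=1}^T\sum_{k=1}^K\mathbb E\{p_k^t\}\,\Delta_k(\mu).$$
Prior knowledge is described by a set $\mathcal M\subseteq\mathbb D^K$. We wish to compare the minimax regrets
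$$V(\mathcal M,T):=\inf_{\pi\in\Pi}\sup_{\mu\in\mathcal M}\mathcal R^\pi(\mu,T),\qquad V_{\rm SF}(\mathcal M,T):=\inf_{\pi\in\Pi_{\rm SF}}\sup_{\mu\in\mathcal M}\mathcal R^\pi(\mu,T).$$
Both are nondecreasing in $T$, and $V\le V_{\rm SF}\le T$.

## III. POWER SPREADING VERSUS SINGLE FREQUENCIES

### A. Regret Upper Bound in $\Pi_{\rm SF}$

**Theorem 1** *For every $\pi\in\Pi$, horizon $T$ and $\gamma\ge1$, there is $\pi'\in\Pi_{\rm SF}$ such that*
$$\mathcal R^{\pi'}(\mu,T)\le C\left(\gamma\,\mathcal R^\pi(\mu,T)+\frac{(s\log 2K)^2\,T}{\gamma^2}\right)\quad\text{for all }\mu\in\mathbb D^K.\tag{2}$$
*In particular, every class $\mathcal M\subseteq\mathbb D^K$ satisfies*
$$V_{\rm SF}(\mathcal M,T)\le C\,T^{1/3}\big(s\,V(\mathcal M,T)\log 2K\big)^{2/3}.\tag{3}$$

The proof is in Appendix I. To see where the exponent comes from, suppose that $\pi$ has regret $R$. A frequency drawn from its average profile over the first $N$ experiments has expected gap at most $R/N$. Single sinusoids can find a comparable frequency at a regret of about $\sqrt{NR}$, although they do not know in advance which pulls are costly. Keeping that frequency gives a total of about $\sqrt{NR}+TR/N$, and the best $N$ yields $T^{1/3}R^{2/3}$.

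### B. Regret Lower Bound in $\Pi_{\rm SF}$

The next theorem matches (3) up to the factor $(\log 2K)^{2/3}$.

**Theorem 2** *Let $\sigma=1$, $T\ge C$, $C\log T\le R\le T$ and $K\ge T^6$. There is a finite class $\mathcal M\subset[-1,1]^K$ with the following properties.*

*(a) One strategy in $\Pi$ has regret at most $R$ for every $\mu\in\mathcal M$ and every horizon.*

*(b) $V_{\rm SF}(\mathcal M,T)\ge c\,T^{1/3}R^{2/3}$. This remains true if pulls are noiseless.*

*(c) One strategy in $\Pi_{\rm SF}$ has regret at most $C\,T^{1/3}R^{2/3}$ for every $\mu\in\mathcal M$ and every horizon.*

The class is built in Section IV and analyzed in Appendix II. Together, the two theorems determine all possible pairs of regret exponents.

**Corollary 1** *Let $\sigma=1$ and $\alpha,\beta\in[0,1]$. There are classes $\mathcal M_T$ on $T^{O(1)}$ frequencies with*
$$1+V(\mathcal M_T,T)=T^{\alpha+o(1)},\qquad 1+V_{\rm SF}(\mathcal M_T,T)=T^{\beta+o(1)}$$
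*if and only if $\alpha\le\beta\le(1+2\alpha)/3$.*

*Proof:* Necessity follows from $V\le V_{\rm SF}$ and (3). For sufficiency, a singleton class covers $\beta=0$. Otherwise, for large $T$, apply Theorem 2 with
$$T_0=\lceil T^{3\beta-2\alpha}\rceil\le T,\qquad R=\max\{T^\alpha,C\log T\},\qquad K=T_0^6,$$
using $T_0$ as its horizon. Parts (b) and (c) give $V_{\rm SF}(\mathcal M,T)=T^{\beta+o(1)}$. Part (a) gives $V(\mathcal M,T)\le R$. Finally, (b) and (3) at horizon $T_0$ give $V(\mathcal M,T)\ge cR/\log 2K$. ∎

The advantage persists when there are more experiments than frequencies. Applying Theorem 2 with $T=\lfloor K^{1/6}\rfloor$ and $R=C\log T$ gives a class on which spreading has regret $O(\log K)$ at all horizons. Every single-frequency strategy has worst-case regret $\Omega(K^{1/18})$ on that class at all horizons beyond $K^{1/6}$.

**Remark 1** A standard Brownian bridge argument explains why fixed-grid asymptotics cannot detect this advantage. Regard $\sqrt{p_k^t}\,Y_k^t$ as an increment, of duration $p_k^t$, of a Brownian motion with drift $\mu_k$. Pulls reveal this motion at integer times, and the bridges between those times have a law that does not depend on $\mu_k$. A run of $\pi$ can therefore be reproduced with $\lceil\sum_tp_k^t\rceil$ pulls of each frequency $k$. Keeping the first $T$ pulls shows that $V_{\rm SF}\le V+K$. Hence a polynomial separation requires $K$ to grow at least polynomially.

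## IV. THE SPREAD-AND-WALK ALGORITHM

The starting point is the observation of [8] that weak readings of all bits of a string cheaply produce a guess correlated with it. In [9], such a guess serves as an address in a table of exponential size. Here we replace the table by a graph of polynomial size, stored in the phases of almost optimal frequencies. Checking a guess then takes many experiments but causes little regret. The nodes carry random labels, as in generic-group lower bounds [11], so that exploring the graph does not disclose the string.

### A. The Model Class

Given $T$ and $R$ as in Theorem 2, set
$$h:=\lfloor R/606\rfloor,\quad b:=\lceil\tfrac12\log_2T\rceil,\quad J:=\lceil T^{2/3}h^{1/3}/b\rceil,\quad n:=Jb,$$
$$\delta:=h/n,\quad\rho:=\sqrt{1-\delta},\quad a:=\sqrt{nh}/4,$$
$$m:=8T^2,\quad L:=16T^2,\quad W:=mL,\quad\ell:=\lceil16\log W\rceil.$$
If the constant $C$ in Theorem 2 is large enough, then
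$$h\ge128\log(8T),\quad T^{2/3}h^{1/3}\le n\le2T^{2/3}h^{1/3}\le T,\quad\delta\le\tfrac14,\quad\ell\le100b.\tag{4}$$

Fix $W$ codewords in $\{\pm1\}^\ell$ with pairwise Hamming distances at least $\ell/4$. They exist because two random words violate this condition with probability at most $e^{-\ell/8}\le W^{-2}$.

The graph has a root in layer $0$, and nodes labelled $1,\dots,W$ in each of the layers $1,\dots,J$. A system in $\mathcal M$ is specified by three hidden objects:

- A *key* $x\in\{\pm1\}^n$, divided into blocks $x^1,\dots,x^J$ of length $b$.
- For each layer $l\ge1$, a bijection from its nodes to $\mathbb Z_m\times\{1,\dots,L\}$. The two coordinates are the *state* and the *tag* of the node. The root has state $0$.
- A number $\tau(v,z)\in\{1,\dots,L\}$ for each node $v$ outside layer $J$ and each $z\in\{\pm1\}^b$.

For $v$ in layer $l-1$, the edge $(v,z)$ leads to the node of layer $l$ with tag $\tau(v,z)$ and state
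$$\operatorname{state}(v)+\langle z,x^l\rangle\pmod m.\tag{5}$$
Nodes in layer $J$ are *terminal*. A terminal node is *accepting* if its state is the residue of an integer in $[a,n]$. Such nodes always exist. Since $m>2n$, the path from the root that follows the blocks of $u\in\{\pm1\}^n$ ends at an accepting node exactly when $\langle u,x\rangle\ge a$.

The frequencies are assigned the following roles, in a way that is fixed and known.

| Role | Frequencies | Response | Gap |
|---|---|---|---|
| Key bit $i$ | one | $x_i/2$ | $3/4$ |
| Edge $(v,z)$ | $\ell$ | $\rho$ times the codeword of its endpoint's label | $\delta$ |
| Terminal node | one | $1$ if accepting, $-\rho$ otherwise | $0$ or $\delta$ |
| Unused | all others | $0$ | $1$ |

The first three rows use at most $n+JW2^b\ell+W=O(T^{11/2}\log T)$ frequencies, which is at most $T^6$ for large $T$. The class $\mathcal M$ consists of the responses obtained from all choices of the hidden objects.

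### B. Input Design

Algorithm 1 spreads its power only to guess the key. It then follows the guess through the graph.

**Algorithm 1** Spread-and-Walk

1. Perform $h$ experiments with power $1/n$ on each key frequency. Let $u_i$ be the sign of the sum of the real parts observed at key frequency $i$.
2. Start at the root. For $l=1,\dots,J$, pull once each frequency of the edge $(v,u^l)$, where $v$ is the current node. Move to the node of layer $l$ whose codeword, scaled by $\rho$, is nearest to the observed real parts.
3. Pull the frequency of the terminal node reached, until the sum of the real parts observed in this step is negative. If that happens, discard all data and return to Step 1.

Step 1 obtains a correlation of order $\sqrt{nh}$ with the key at a regret of order $h$. A single-frequency strategy needs order $\sqrt{nh}$ pulls of key frequencies to do the same. This barely affects the number of experiments, which is dominated by the order $n$ pulls of Step 2. It does affect the regret, because Step 2 costs only $O(n\delta)=O(h)$.

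## V. CONCLUSIONS

Power spreading can reduce regret by a polynomial factor, even with known Gaussian noise and responses no larger than the noise level. For structured classes, this confirms the finite-horizon advantage anticipated in [4]. On polynomial grids, the largest possible factor is $(T/R)^{1/3}$ up to logarithms.

The separating class is artificial, and no such gain is claimed for Weighted Thompson Sampling [4] or for familiar classes such as low-order rational systems. The grid size $T^6$ has not been optimized. The largest possible gain as a function of $K$ alone remains open.

## APPENDIX I: PROOF OF THEOREM 1

The proof bounds the drift of a potential function of the posterior, as does the proof in [10], where all exact queries have the same price. For regret, prices must depend on the unknown system and range over different scales. The main step is Lemma 2, which bounds the curvature of the potential by the posterior mean of the *squared* price. We use entropy-regularized dynamic programming [12] and an auxiliary concave function in the manner of Burkholder [13].

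### A. Preliminaries

Index the $2K$ real and imaginary parts of $\mu$ by $i$. Write $\mu^{(i)}$ for the $i$-th of them and $k(i)$ for its frequency. The first lemma turns pulls into coins whose means are linear in $\mu$, in the spirit of Bernoulli factories [14].

**Lemma 1** *There are universal constants $B,C_0\ge1$ with the following property. Let $\kappa:=\max\{1,\sigma\}$ and $g_i(\mu):=\mu^{(i)}/(2B\kappa)\in[-\frac12,\frac12]$. Using $C_0$ pulls of $k(i)$ in expectation, one can generate a $\pm1$ variable with mean $g_i(\mu)$, for every $\mu\in\mathbb D^K$.*

*Proof:* Take a smooth, odd, $2\pi$-periodic function equal to $y$ on $[-1,1]$, and let $\sum_{l\ge1}b_l\sin(ly)$ be its Fourier series. Put $B:=\sum_l|b_l|\ge1$ and $C_0:=\sum_ll^2|b_l|/B<\infty$.

Draw $l$ with probability $|b_l|/B$ and make $l^2$ pulls. Averaging the relevant coordinate and dividing by $\kappa$ gives $\xi\sim\mathcal N(y,v/l^2)$, where $y=\mu^{(i)}/\kappa$ and $v=\sigma^2/(2\kappa^2)\le\frac12$. Output a sign with conditional mean $\frac12\operatorname{sgn}(b_l)e^{v/2}\sin(l\xi)\in[-1,1]$. Since $\mathbb E\{\sin(l\xi)\mid l\}=e^{-v/2}\sin(ly)$, the output has mean $y/(2B)$. ∎

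We call this procedure a *toss* of coin $i$. After rescaling, an experiment (1) consists of $2K$ conditionally independent observations
$$\mathcal N\big(\sqrt{d_i^t}\,g_i(\mu),\,1\big),\qquad d_i^t:=8B^2s\,p^t_{k(i)}.\tag{6}$$

Fix bounded functions on $\mathbb D^K$: *prices* $\lambda_i\ge\lambda_0:=2\log(4K)$ for the $2K$ coins, and *losses* $f_k\ge0$ for $K$ possible final decisions. Let $\Theta\subset\mathbb D^K$ be finite. For $w\in(0,\infty)^\Theta$ write $|w|:=\langle w,1\rangle$. Products of functions on $\Theta$ are pointwise.

Starting from $U_0:=0$, define
$$S_k(w):=-\langle w,f_k\rangle-|w|\log(2K),$$
$$H_i^D(w):=U_D\Big(w\frac{1+g_i}2\Big)+U_D\Big(w\frac{1-g_i}2\Big)-\langle w,\lambda_i\rangle,$$
$$U_{D+1}(w):=|w|\log\Big(\sum_{k=1}^Ke^{S_k(w)/|w|}+\sum_{i=1}^{2K}e^{H_i^D(w)/|w|}\Big).\tag{7}$$
Here $S_k$ is the value of stopping with decision $k$, and $H_i^D$ is the value of tossing coin $i$.

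The perspective of the log-sum-exp function is convex and nondecreasing in the values being combined. By induction, each $U_D$ is therefore smooth, convex and homogeneous of degree one. Moreover,
$$U_1(w)\le|w|\log\big(\tfrac12+2Ke^{-\lambda_0}\big)\le U_0(w).$$
As the recursion is monotone, it follows that
$$H_i^D\le U_{D+1}\le U_D\le0\quad\text{for all }D\text{ and }i.\tag{8}$$

**Lemma 2** *For every $D$, $i$ and $w$,*
$$\frac{d^2}{dz^2}U_D\big(w(1+zg_i)\big)\Big|_{z=0}\le28\,\langle w,\lambda_i^2\rangle.$$

*Proof:* Fix $i$, and put $g:=g_i$ and $\Lambda:=2\lambda_i$. For a smooth convex function $F$, let $F'(w)$ and $F''(w)$ be the derivatives of $z\mapsto F(w(1+zg))$ at zero, and let
$$r_F^\pm(w):=F(w(1\pm g))-F(w)\mp F'(w)\ge0.$$
Homogeneity and (8) give, for every $D$,
$$r_{U_D}^+(w)+r_{U_D}^-(w)\le\langle w,\Lambda\rangle.\tag{9}$$

Define
$$\Psi(w,r):=3r+\langle w,\Lambda^2\rangle-\frac{(\langle w,\Lambda\rangle-r)^2}{|w|}.$$
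This function is jointly concave and homogeneous in $(w,r)$, hence superadditive. Also, $\Psi(w,0)\ge0$ by the Cauchy–Schwarz inequality. We prove by induction that $F=U_D$ satisfies
$$F''(w)\le2\Psi(w,r_F^+(w))+2\Psi(w,r_F^-(w))\quad\text{for all }w.\tag{10}$$

Every linear function satisfies (10), so $U_0$ and the $S_k$ do. Suppose that $U_D$ satisfies (10), and consider any coin $i'$. The vectors $w(1\pm g_{i'})/2$ sum to $w$. The second derivative and the remainders of $H_{i'}^D$ at $w$ are the sums of those of $U_D$ at these two vectors. By superadditivity, $H_{i'}^D$ satisfies (10).

It remains to pass through (7). Write $U:=U_{D+1}$, and let $Q_v$ range over the $3K$ functions combined in (7). By homogeneity, assume $|w|=1$. Evaluating at $w$, set
$$\bar g:=\langle w,g\rangle,\qquad q_v:=e^{Q_v-U},\qquad X_v:=(Q_v'-U')-\bar g\,(Q_v-U).$$
The $q_v$ form a probability vector, whose expectation we denote by $\mathbb E_q$. Let $e_v(z)$ be $(Q_v-U)(w(1+zg))$ minus its first-order Taylor polynomial at $z=0$. Equation (7) at the point $w(1+zg)$ reads
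$$\mathbb E_q\exp\Big(\frac{zX_v+e_v(z)}{1+z\bar g}\Big)=1,\qquad|z|\le1.\tag{11}$$
Expanding (11) to second order at zero yields
$$\mathbb E_qX_v=0,\qquad U''=\mathbb E_qQ_v''+\mathbb E_qX_v^2.\tag{12}$$

Now fix a sign, and abbreviate $r:=r_U^\pm$, $r_v:=r_{Q_v}^\pm$ and $y_v:=\pm X_v+r_v-r$. At $z=\pm1$, the exponent in (11) is $y_v/(1\pm\bar g)$, and $\frac12\le1\pm\bar g\le\frac32$. The inequality $e^y\ge1+y+y_+^2/2$ then gives
$$r-\mathbb E_qr_v\ge\tfrac13\,\mathbb E_q(y_v)_+^2.$$
By (9), $\langle w,\Lambda\rangle\ge r$. Consequently,
$$\begin{aligned}\Psi(w,r)-\mathbb E_q\Psi(w,r_v)&=\big(3+2(\langle w,\Lambda\rangle-r)\big)(r-\mathbb E_qr_v)+\mathbb E_q(r-r_v)^2\\&\ge\mathbb E_q(y_v)_+^2+\mathbb E_q(r-r_v)^2\\&\ge\tfrac12\,\mathbb E_q(\pm X_v)_+^2,\end{aligned}$$
where the last step uses $(\pm X_v)_+\le(y_v)_++|r-r_v|$.

Summed over both signs, the right-hand sides equal $\frac12\mathbb E_qX_v^2$. Combining this with (12), and with (10) for each $Q_v$, proves (10) for $U$.

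Finally, (9), (10) and $\lambda_i\ge1$ give $U_D''\le6\langle w,\Lambda\rangle+4\langle w,\Lambda^2\rangle\le28\langle w,\lambda_i^2\rangle$. ∎

**Lemma 3** *Suppose that a strategy in $\Pi$ performs $N$ experiments and then makes a decision $A\in\{1,\dots,K\}$. There is a randomized procedure that adaptively tosses a bounded number of coins $i_1,i_2,\dots$ and then makes a decision $A'$, such that for every $\mu\in\mathbb D^K$,*
$$\mathbb E_\mu\Big\{f_{A'}(\mu)+\frac14\sum_j\lambda_{i_j}(\mu)\Big\}\le\Gamma(\mu),\tag{13}$$
*where*
$$\Gamma(\mu):=\mathbb E_\mu\Big\{f_A(\mu)+14\sum_{t=1}^N\sum_id_i^t\,\lambda_i(\mu)^2\Big\}+\log(2K).$$

*Proof:* Choose an integer $D\ge1$ with $D\lambda_0/4\ge\sup_{k,\mu}f_k(\mu)$. Let $\nu$ be a prior with finite support $\Theta$, and put $U:=U_D$.

*Step 1: a lower bound on $U(\nu)$.* Let $Z$ be a standard Brownian motion, and let $w_d:=w\exp(g_iZ_d-g_i^2d/2)$. This is a martingale with diffusion coefficient $w_dg_i$. Since $S_1\le U\le0$, convexity bounds $|U'(w)|$ by a constant times $|w|$. The stochastic integral in Itô's formula thus has mean zero, and Lemma 2 gives
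$$\mathbb E\{U(w_d)\}\le U(w)+14\,d\,\langle w,\lambda_i^2\rangle.\tag{14}$$

Run the given strategy under the law $\mathbb P_0$ for which all observations are pure noise. Let $w(\mu)$ be $\nu(\mu)$ times the likelihood ratio of the observations so far. Each observation (6) updates $w$ as in (14), with $d=d_i^t$. At the end, $U(w)\ge S_A(w)$. Summing (14) over the observations and changing measure from $\mathbb P_0$ to $\mathbb P_\mu$, we obtain
$$-U(\nu)\le\langle\nu,\Gamma\rangle.\tag{15}$$

*Step 2: a procedure for the prior $\nu$.* Bound each of the two sums in (7) by its number of terms times its largest term. Since $\log(4K)\le\lambda_i/2$, for every $D'\ge0$,
$$U_{D'+1}(w)\le\max\Big\{\max_k\big[-\langle w,f_k\rangle\big],\ \max_i\Big[\sum_\pm U_{D'}\Big(w\frac{1\pm g_i}2\Big)-\frac12\langle w,\lambda_i\rangle\Big]\Big\}.$$
Following the maximizers from $w=\nu$ defines a deterministic decision tree with at most $D$ tosses. Charge it half the price of each toss, and charge the final loss only on paths with fewer than $D$ tosses. By induction, its expected charge under $\nu$ is at most $-U(\nu)$.

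On paths with $D$ tosses, make an arbitrary decision. By the choice of $D$, its loss is at most a quarter of the total price of those tosses. In view of (15), the tree satisfies (13) on average over $\nu$.

*Step 3: removing the prior.* There are finitely many trees of depth at most $D$, and $D$ does not depend on $\nu$. By von Neumann's minimax theorem, for each finite set of systems there is a mixture of trees satisfying (13) throughout that set. For each $\mu$, the mixtures satisfying (13) form a closed subset of a compact simplex. These subsets have the finite intersection property, so they have a common point. ∎

### B. Proof of Theorem 1

If $\gamma>T$, draw one frequency from the first profile of $\pi$ and pull it throughout. The regret is $T\,\mathcal R^\pi(\mu,1)$, which satisfies (2).

Otherwise, let $N:=\lfloor T/\gamma\rfloor\ge T/(2\gamma)$. Run $\pi$ for $N$ experiments and draw $A$ from $N^{-1}\sum_{t\le N}p^t$. With $R_\mu:=\mathcal R^\pi(\mu,T)$, we have $\mathbb E_\mu\{\Delta_A\}\le R_\mu/N$. Apply Lemma 3 with
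$$\eta:=\gamma/s,\qquad\lambda_i:=\lambda_0+\eta\Delta_{k(i)},\qquad f_k:=\eta T\Delta_k.$$
By (6) and $\Delta_k^2\le\Delta_k$,
$$\mathbb E_\mu\Big\{\sum_{t,i}d_i^t\lambda_i^2\Big\}\le32B^2s\,(\lambda_0^2N+\eta^2R_\mu).$$
Dividing (13) by $\eta$ gives
$$\mathbb E_\mu\Big\{T\Delta_{A'}+\frac14\sum_j\Delta_{k(i_j)}\Big\}\le2\gamma R_\mu+448B^2\Big(\frac{s^2\lambda_0^2T}{\gamma^2}+\gamma R_\mu\Big)+\frac{s\log2K}{\gamma}.\tag{16}$$

Let $\pi'$ carry out the tosses by Lemma 1 and then pull $A'$ indefinitely. Each toss of coin $i$ causes expected regret $C_0\Delta_{k(i)}$, and stopping at time $T$ can only reduce the regret of the tosses. Hence $\mathcal R^{\pi'}(\mu,T)$ is at most $4C_0$ times the left side of (16). Since $\gamma\le T$, this proves (2).

For (3), take $R$ slightly larger than $V(\mathcal M,T)$ and a strategy with regret at most $R$ on $\mathcal M$. Apply (2) with $\gamma=((s\log2K)^2T/R)^{1/3}\ge1$, and let $R\downarrow V(\mathcal M,T)$. ∎

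## APPENDIX II: PROOF OF THEOREM 2

### A. Proof of Parts (a) and (c)

Fix $\mu\in\mathcal M$, and consider one pass through Algorithm 1.

In Step 1, the products $u_ix_i$ are independent signs with mean $\operatorname{erf}(\sqrt\delta/2)$. Since $\operatorname{erf}(y)\ge y$ on $[0,\frac12]$, we have $\mathbb E\{\langle u,x\rangle\}\ge n\sqrt\delta/2=2a$. Hoeffding's inequality gives
$$\mathbb P\{\langle u,x\rangle<a\}\le e^{-a^2/(2n)}=e^{-h/32}\le\tfrac14.$$

In Step 2, two scaled codewords have squared distance at least $\rho^2\ell\ge3\ell/4$. A given wrong codeword is therefore preferred to the right one with probability at most $e^{-3\ell/16}\le W^{-3}$. Some decoding error occurs with probability at most $JW^{-2}\le\frac14$. Thus the pass reaches an accepting node with probability at least $\frac12$.

At an accepting node, Step 3 causes no regret, and it ends with probability at most $\sum_{t\ge1}e^{-t}<\frac23$. At any other terminal node, its expected duration is at most $1+\sum_{t\ge1}e^{-3t/4}<2$.

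By (4), the expected regret of a pass is at most
$$\tfrac34h+J\ell\delta+2\delta\le101h.$$
Each pass lasts forever with probability at least $\frac16$, independently of earlier passes. The total expected regret is thus at most $606h\le R$, which proves (a).

For (c), replace Step 1 by one pull of each of the first $\lceil4a\rceil\le n$ key frequencies. Guess those bits by the observed signs, and the others by fair coins. Each measured bit has correlation $\operatorname{erf}(\frac12)\ge\frac12$ with its guess, so again $\mathbb E\{\langle u,x\rangle\}\ge2a$. The same argument bounds the regret by $6(\lceil4a\rceil+101h)\le CT^{1/3}R^{2/3}$. ∎

### B. Proof of Part (b)

Choose the key, the bijections and the numbers $\tau(v,z)$ independently and uniformly. We strengthen the feedback: pulls are noiseless, and pulling any frequency of an edge reveals the label of its endpoint. A strategy can add noise itself, so a lower bound for this feedback suffices. Since we average over a prior, we may assume that the strategy is deterministic.

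Stop the run after $T$ pulls, or just before the number of key pulls would exceed $a/2$, whichever comes first. Let $\mathcal S$ be the event that the stopped run pulls an accepting terminal node.

**Lemma 4** $\mathbb P\{\mathcal S\}\le\frac14$.

*Proof:* Draw $x$ first, and generate the graph only as it is needed. Call a node *assigned* once its state and tag have been generated. The root counts as assigned from the start. The following rules produce the correct law.

1. If a pull names an unassigned node, as a terminal node or as the origin of an edge, give that node a uniform state and tag. If this pair is already used in its layer, redraw until it is not.
2. When an edge is pulled for the first time, compute the state (5) and draw a uniform tag. If this pair is already used in the next layer, the endpoint is the node that has it. Otherwise, the endpoint is a uniformly chosen unassigned node of that layer, which receives the pair.

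Define an *ideal* run by ignoring repeated pairs. Rule 1 then never redraws, and Rule 2 always chooses an unassigned endpoint. In addition, every terminal pull of the ideal run returns $-\rho$. At most $2T<W$ nodes other than the root are assigned, so this run is well defined.

Using the same random draws, the real and ideal runs agree until one of the following events occurs in the ideal run:

- $\mathcal B_1$: two nodes of one layer receive the same tag;
- $\mathcal B_2$: a terminal node with an accepting state is pulled.

Hence $\mathbb P\{\mathcal S\}\le\mathbb P\{\mathcal B_1\}+\mathbb P\{\mathcal B_2\}$, with both probabilities on the right taken in the ideal run.

The *record* of the ideal run is its list of pulls and answers. It depends only on the key bits that are pulled and on the choices of unassigned endpoints. Conditional on the record, the tags, the states drawn by Rule 1 and the unpulled key bits are therefore independent and uniform. In particular,
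$$\mathbb P\{\mathcal B_1\}\le\binom{2T}{2}\frac1L\le\frac18.$$

Every new edge in the ideal run leads to a new node. The assigned nodes and pulled edges thus form a forest, which is determined by the record. Fix the record and a pulled terminal node. There are two cases.

If its tree starts at a node assigned by Rule 1, its state is uniform on $\mathbb Z_m$. It is accepting with probability at most $n/m\le1/(8T)$.

If its tree starts at the root, the path to it spells a string $u$ determined by the record. It is accepting only if $\langle u,x\rangle\ge a$. The pulled key bits contribute at most $a/2$ to this sum, and the remaining terms are independent fair signs. By Hoeffding's inequality and (4), the probability of acceptance is at most
$$e^{-a^2/(8n)}=e^{-h/128}\le\frac1{8T}.$$

At most $T$ terminal nodes are pulled, so $\mathbb P\{\mathcal B_2\}\le\frac18$. ∎

Outside $\mathcal S$, either the full run makes more than $a/2$ key pulls, each with gap $\frac34$, or all of its $T$ pulls have gap at least $\delta$. By Lemma 4 and (4), the regret averaged over the prior is at least
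$$\frac34\min\Big\{\frac{3a}8,\ T\delta\Big\}=\frac34\min\Big\{\frac{3\sqrt{nh}}{32},\ \frac{Th}n\Big\}\ge\frac9{128}\,T^{1/3}h^{2/3}.$$
Since $h\ge R/1212$, part (b) follows. ∎
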